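# The Cost of Flat Tails in Weighted Estimation of a Structural Break Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines what an estimator of a one-time structural break must give up if it is not to pile up at the ends of the sample. The setting is a linear regression with independent Gaussian errors and well-conditioned fixed regressors. Suppose that, without a break, the estimator falls in a boundary region with probability $e^{-L}$. Dating a break in that region then requires a noncentrality of about $2L$. I show that weighted least squares, proposed by Baek (2018) to remove the pile-up, requires a noncentrality of larger order than $L^2$. This holds for all weights that do not depend on the dependent variable, satisfy Baek's identification condition, and remove the pile-up. I also give a randomized correction that leaves the no-break distribution exactly unchanged and attains the threshold $2L$ when that distribution is locally regular. For a fixed mean shift $\delta$ in $T$ observations of unit variance, Baek's recommended estimator misdates breaks within $o(T^{2/3})$ of either end. The smallest such zone for any estimator with the same no-break distribution has asymptotic length $(\pi^2T/\delta^4)^{1/3}$. Without pile-up, the smallest zone is of order $\log^2T$ for weighted least squares and has asymptotic length $2\delta^{-2}\log T$ for general estimators.

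## 1. Introduction

Many breaks of economic interest lie close to an end of the available sample. A forecaster, for example, cares most about a shift that happened recently. The ends are also where the least-squares (LS) estimator of the break date is least trustworthy. When the break is small or absent, its distribution accumulates there (Csörgő and Horváth 1997; Jiang, Wang and Yu 2018), so an early or late estimate is hard to interpret.

Baek (2018) removes this pile-up by multiplying the LS objective by a weight that vanishes at the boundaries. The resulting estimator has flat tails. For a break fraction bounded away from zero and one, it keeps the convergence rate of Bai (1997). Tayanagi and Kurozumi (2023) extend the method to two breaks. These results do not say how many genuine breaks near the boundary are lost, or whether another weight or another method would lose fewer.

Related work treats the two sides of this trade-off separately. For a mean shift, weighted LS is a weighted CUSUM estimator, whose error is studied by Antoch, Hušková and Veraverbeke (1995) and Ferger (2005). Its weakness against early and late breaks is well known and motivates the data-driven weight of Schwaar (2020). Ferger (2001) derives its limit distribution under no break. He computes the density for the ordinary CUSUM, which is Baek's recommended estimator, and notes that no formula is known for general weights. The sharpest results on boundary breaks that I know of are those of Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023). They show that the critical noncentrality is about $2\log\log T$, but they place no restriction on the no-break distribution of the estimator.

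This study links the two sides under Gaussian errors. Let $\theta^2$ be the noncentrality of the break, and let $e^{-L(m)}$ be the no-break probability that the estimate is among the first $m$ dates. There are three main results.

First, for a mean shift and a general class of smooth weights, I find the exact first-order behavior of $L(m)$ for all $1\le m=o(T)$. It is proportional to the reciprocal of the weight, whereas a Gaussian tail bound would suggest the reciprocal of its square. The reason is that the estimator reaches the boundary mainly when the objective is unusually small everywhere else.

Second, this mechanism limits every weight in Baek's class that does not depend on the dependent variable. If the weight removes the pile-up, a boundary break can be dated only when $\theta^2/L^2\to\infty$. The bound holds in finite samples, for partial breaks and matrix weights, and the weights may change with $T$.

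Third, the loss comes from weighting and not from the flat tails themselves. The Neyman–Pearson lemma bounds the success probability of any estimator by about $\Phi(\theta-\sqrt{2L})$. I construct a correction that preserves the no-break distribution exactly. For bounded break magnitudes and a locally regular no-break distribution, it attains this bound without knowing the date, the magnitude or the error variance.

Section 2 studies a mean shift. Section 3 gives the lower bounds for a regression with multiple regressors, and Section 4 constructs the corrected estimator. Section 5 compares the resulting thresholds for a fixed break, and Section 6 concludes. Auxiliary results are in Appendix A and proofs are in Appendix B.

## 2. Weighted Break Point Estimator Near the Boundary

I begin with the model
$$
y_t=\mu+\delta\,\mathbf 1\{t>k_0\}+\varepsilon_t,\qquad \varepsilon_t\overset{i.i.d.}{\sim}N(0,\sigma^2),\qquad t=1,\dots,T. \tag{1}
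$$
Let $\bar y_k$ and $\bar y_k^*$ be the sample means up to and after date $k$, and put
$$
\xi_k=\sigma^{-1}\sqrt{k(T-k)/T}\,(\bar y_k^*-\bar y_k),\qquad \theta^2=\frac{\delta^2k_0(T-k_0)}{\sigma^2T}.
$$
The weighted estimator $\hat k$ maximizes $Q_k=\omega(k/T)|\xi_k|$ over $1\le k\le T-1$. It does not depend on $\sigma$. Throughout, ties go to the earliest date.

The weight $\omega$ is positive and differentiable on $(0,1)$. Baek's condition for consistency, with a weak inequality, is
$$
|\omega'(\rho)/\omega(\rho)|\le \{2\rho(1-\rho)\}^{-1}. \tag{2}
$$
LS corresponds to $\omega=1$. The recommended weight is $\omega(\rho)=\{\rho(1-\rho)\}^{1/2}$.

Write $n_k=\min(k,T-k)$ and $n_0=n_{k_0}$. Let $P$ denote probability under the true model and $P_0$ probability under $\delta=0$. For an estimator $\hat k$, define
$$
L(m)=-\log P_0(\hat k\le m).
$$
Results stated for the left end apply to the right end after reversing time.

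**Definition 1.** A sequence of estimators has *flat tails* if there is a constant $A$ such that $P_0(n_{\hat k}\le m)\le Am/T$ for all $T$ and all $m>0$.

This is a mild version of "no pile-up." It allows the ends any fixed multiple of the mass that a uniformly drawn date would give them. Untrimmed LS violates it.

**Theorem 1.** *In model (1), let $\omega$ satisfy (2) and be nondecreasing near zero. Suppose that*
$$
J:=\int_0^1\frac{\omega(\rho)^2}{\rho(1-\rho)}\,d\rho<\infty .
$$
*Then, for any integers $m\ge1$ with $m/T\to0$,*
$$
L(m)=(1+o(1))\,\frac{\pi\sqrt J}{2\,\omega(m/T)}. \tag{3}
$$

For the recommended weight $J=1$, so $L(m)\sim\frac\pi2\sqrt{T/m}$. This estimator has flat tails, and they are far thinner than Definition 1 requires. Formula (3) suggests that a logarithmic weight is enough.

**Proposition 1.** *In model (1), the weight*
$$
\omega(\rho)=1\Big/\log\frac1{\rho(1-\rho)} \tag{4}
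$$
*satisfies (2) and gives flat tails. If $\theta/\log(T/n_0)\to\infty$, its estimator satisfies $\hat k-k_0=O_p(\sigma^2/\delta^2)$.*

The next section shows that no weight satisfying (2) and giving flat tails can relax this condition on $\theta$ near the boundary.

## 3. Lower Bounds with Multiple Regressors

Consider a partial break,
$$
y_t=x_t'\beta+z_t'\delta\,\mathbf 1\{t>k_0\}+\varepsilon_t,\qquad z_t=R'x_t, \tag{5}
$$
where $R$ is a fixed $p\times q$ matrix of rank $q$.

**Assumption 1.**

(i) The regressors are nonrandom and the errors are i.i.d. $N(0,\sigma^2)$.

(ii) There are constants $\kappa\ge1$ and $m_0\in\mathbb N$ with the following property. Take any $j\ge m_0$ consecutive observations that start at $1$ or $k_0+1$, or end at $k_0$ or $T$. The average of $x_tx_t'$ over them has all eigenvalues in $[1/\kappa,\kappa]$.

(iii) The candidate dates are $\mathcal T=\{m_0,\dots,T-m_0\}$, and $k_0\in\mathcal T$.

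Part (ii) is the fixed-regressor form of Baek's Assumption 1(iii). Model (1) has $\kappa=m_0=1$. The break fraction is allowed to tend to zero or one.

Let $M=I-X(X'X)^{-1}X'$, $Z_k=(0,\dots,0,z_{k+1},\dots,z_T)'$ and $Z_0=Z_{k_0}$. The quantities of Section 2 become
$$
\xi_k=\sigma^{-1}(Z_k'MZ_k)^{-1/2}Z_k'MY,\qquad \theta=\|MZ_0\delta\|/\sigma .
$$
The weighted estimator maximizes $Q_k=(\xi_k'\Omega_k\xi_k)^{1/2}$ over $\mathcal T$. Put $\omega_k=\|\Omega_k\|^{1/2}$, where the norm is the operator norm, and $\bar\omega=\max_k\omega_k$.

**Assumption 2.** The matrices $\Omega_k$ are positive definite. They may depend on $T$ and $X$, but not on $Y$. For all $k\in\mathcal T$ and $b\in\mathbb R^q$,
$$
\|\Omega_k^{1/2}(Z_k'MZ_k)^{-1/2}Z_k'MZ_0b\|\le\|\Omega_{k_0}^{1/2}(Z_0'MZ_0)^{1/2}b\| .
$$

The inequality is the weak form of the one in Baek's Assumption 2. It says that the noiseless objective is largest at the true date. No smoothness or convergence of the weights is needed. Baek's assumption formally allows dependence on $Y$, which I exclude. The weights actually proposed there are functions of $k/T$ or of the regressors.

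Call an estimator *invariant* if it depends on $Y$ only through $MY/\|MY\|$. It may also use independent randomization. Weighted LS is invariant, and the no-break distribution of an invariant estimator is free of $(\beta,\sigma)$. For other estimators, conditions on $P_0$ are required to hold for every $(\beta,\sigma)$.

The benchmark is the following form of the Neyman–Pearson lemma.

**Proposition 2.** *Under Assumption 1, let $\mathcal E$ be an event determined by $Y$ and independent randomization. If $P_0(\mathcal E)\le e^{-L}$ with $L\ge0$, then*
$$
P(\mathcal E)\le\Phi\big(\theta+\Phi^{-1}(e^{-L})\big). \tag{6}
$$
*The right side is $\Phi(\theta-\sqrt{2L})+o(1)$ as $\max(\theta,L)\to\infty$.*

Thus any estimator needs $\theta\ge\sqrt{2L(m)}-O(1)$ to reach the first $m$ dates with nonvanishing probability. In particular, an estimator with flat tails cannot attain the $\log\log T$ threshold of Verzelen et al. (2023). Weighted LS obeys a much stronger bound.

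**Theorem 2.** *Suppose Assumptions 1 and 2 hold and the weighted estimator has flat tails with constant $A$. Let $K=\lceil\kappa^2\rceil+1$. There is a constant $C$, depending only on $(A,\kappa,R)$, such that the following hold for every $T$.*

*(i) $L(Kk)\le C\bar\omega/\omega_k$ for all $k\in\mathcal T$ with $k\le T/2$.*

*(ii) For all $\delta\neq0$, $k_0\le T/2$ and $1\le m\le T/2$,*
$$
P(\hat k\le m)\le 2\Phi\!\left(\frac{C\theta}{L(Kk_0)}\right)-1+\frac{C}{\sqrt{\log(T/m)}}. \tag{7}
$$

*Consequently, if $k_0/T\to0$ and $(\hat k-k_0)/T\to0$ in probability, then $\theta/L(Kk_0)\to\infty$. In particular, $\theta/\log(T/k_0)\to\infty$.*

The relevant comparison in (6) is between $\theta$ and $\sqrt{2L}$. In (7) it is between $\theta$ and $L$. For a boundary break with $\sqrt L\ll\theta\ll L$, bound (6) is no obstacle. Yet with probability tending to one, the weighted estimator misses any given initial segment of length $o(T)$.

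## 4. An Estimator That Attains the Bound

Let $\hat k$ be any invariant estimator with flat tails. Write $f_k=P_0(\hat k=k)$ and $f(I)=\sum_{k\in I}f_k$. The correction overrules $\hat k$ only when the evidence for a date is strong relative to the no-break mass near that date.

Let $\hat\sigma^2=Y'MY/(T-p)$ and $u_k=\sigma\|\xi_k\|/\hat\sigma$. Then $u_k^2$ is the Lagrange multiplier statistic for a break at $k$. Define the nondecreasing function
$$
\Lambda(u)=u^{-p-3}e^{u^2/2}\,\mathbf 1\{u\ge\sqrt{p+3}\},
$$
and put
$$
I_k=\{j\in\mathcal T:|j-k|\le n_k/u_k^3\},\qquad 
\Gamma=1+\max_{j\in\mathcal T}E_0\max_{k\in\mathcal T:\,|k-j|\le n_j/2}\Lambda(u_k).
$$
Choose $\alpha\in(0,1/2)$. Call date $k$ *flagged* if
$$
\alpha\, f(I_k)\,\Lambda(u_k)\ge\Gamma , \tag{8}
$$
and let $F$ be the event that some date is flagged. The corrected estimator $\tilde k$ is defined in two steps.

1. On $F$, let $\check k$ be the flagged date with the largest $u_k$. Draw $\tilde k$ from $f$ restricted to $I_{\check k}$.
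2. On $F^c$, set $\tilde k=\hat k$ with probability $1-\alpha$. Otherwise draw $\tilde k$ with probabilities proportional to
$$
r_j=f_j-P_0(F,\ \tilde k=j)-(1-\alpha)P_0(F^c,\ \hat k=j). \tag{9}
$$

All quantities computed under $P_0$ are free of unknown parameters. The proof shows that $r_j\ge0$. Rule (8) is related to the location- and scale-dependent critical values of Dümbgen and Spokoiny (2001) and Verzelen et al. (2023). The residual draw in (9) is a standard coupling device.

To state the result, let $k^*$ be the infeasible LS estimator that searches only over $\mathcal N=\{k\in\mathcal T:|k-k_0|\le n_0/2\}$. Let
$$
\mathcal D=\{k\in\mathcal T:|k-k_0|\le n_0\theta^{-3/2}\}.
$$
The radius of $\mathcal D$ is of order $\sqrt\theta$ times the usual error $\sigma^2\|\delta\|^{-2}$. Let $\bar\ell$ and $\underline\ell$ be the maximum and minimum of $\max\{0,-\log(n_0f_k)\}$ over $k\in\mathcal D$. These are local versions of $L(k_0)$.

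**Theorem 3.** *Suppose Assumption 1 holds and $\hat k$ is invariant with flat tails.*

*(i) For every $T$ and $k$, $P_0(\tilde k=k)=f_k$. For every break, $P(\tilde k\ne\hat k)\le\Phi(\theta+\Phi^{-1}(2\alpha))$.*

*(ii) Suppose $\theta\to\infty$, $\|\delta\|/\sigma=O(1)$, $\log(1/\alpha)=o(\theta)$ and $\bar\ell=o(T^{2/3})$. Then $k^*-k_0=O_p(\sigma^2\|\delta\|^{-2})$, and*
$$
P\Big(\tilde k\in\mathcal D,\ \ |\tilde k-k^*|\le\theta^{-1/2}\sigma^2\|\delta\|^{-2}\Big)\ \ge\ \Phi\Big(\theta-\sqrt{2\bar\ell}\Big)-o(1).
$$

*(iii) Under the conditions of (ii), every estimator with no-break distribution $f$ falls in $\mathcal D$ with probability at most $\Phi\big(\theta-\sqrt{2\underline\ell}\big)+o(1)$.*

The thresholds in (ii) and (iii) agree to first order if $\bar\ell\sim\underline\ell$. The probabilities agree up to $o(1)$ if $\bar\ell^{1/2}-\underline\ell^{1/2}\to0$. This is the local regularity mentioned in the introduction.

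If $\alpha\to0$ and $\theta$ stays bounded, part (i) gives $P(\tilde k\ne\hat k)\to0$. The correction therefore keeps any in-fill limit distribution that $\hat k$ has under small breaks. When $\theta-\sqrt{2\bar\ell}\to\infty$ in (ii), it is asymptotically equivalent to the infeasible LS estimator.

The random draws serve only to reproduce $f$ exactly. One may instead report $\check k$ on $F$ and $\hat k$ on $F^c$. The proof shows that this version also satisfies (ii), and that its no-break probability of $[1,m]$ is at most $P_0(\hat k\le m)+\alpha P_0(\hat k\le2m)$.

**Corollary 1.** *Suppose Assumption 1 holds, $\theta\to\infty$ and $\|\delta\|/\sigma=O(1)$. Every estimator with flat tails falls in $\mathcal D$ with probability at most*
$$
\Phi\Big(\theta-\sqrt{2\log(T/n_0)}\Big)+o(1).
$$
*A single randomized estimator, exactly uniform on $\mathcal T$ under no break, attains this value along every such sequence of breaks.*

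## 5. A Fixed Break in the Mean

For a fixed break, the results can be expressed as distances from the end of the sample. Say that an estimator *dates* a break at $k_0\le T/2$ if its ratio to $k_0$ tends to one in probability.

**Corollary 2.** *In model (1), let $\sigma=1$ and fix $\delta\ne0$ and $\eta\in(0,1)$. Let $k_0\le T/2$ vary with $T$, and put*
$$
m_1=(\pi^2T/\delta^4)^{1/3},\qquad m_2=2\delta^{-2}\log T .
$$
*Then the following thresholds hold.*

| | Class of estimators | None dates the break if | One dates it whenever |
|---|---|---|---|
| (a) | The recommended weighted estimator | $k_0/T^{2/3}\to0$ | $k_0/T^{2/3}\to\infty$ |
| (b) | All with the same no-break distribution as (a) | $k_0\le(1-\eta)m_1$ | $k_0\ge(1+\eta)m_1$ |
| (c) | Weighted LS under Assumption 2, with flat tails | $k_0=O(\log^2T)$ | $k_0/\log^2T\to\infty$ |
| (d) | All with flat tails | $k_0\le(1-\eta)m_2$ | $k_0\ge(1+\eta)m_2$ |

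*In (b)–(d), the successful estimator has error $O_p(1)$ and does not use $\delta$, $\sigma$, $k_0$ or $\eta$.*

Row (a) is an elementary calculation, included for comparison. Row (b) shows how far the recommended estimator can be improved with no change in its no-break distribution. Row (c) shows how far a different weight can go. Row (d) is the unavoidable cost of flat tails.

## 6. Conclusion

This study quantifies the trade-off between removing spurious boundary estimates and dating real boundary breaks. In Gaussian regressions, a no-break tail probability of $e^{-L}$ costs any estimator a noncentrality of about $2L$. It costs weighted LS with flat tails more than order $L^2$, if the weights satisfy Assumption 2. For a mean shift, the logarithmic weight (4) has the best order among these weights. The correction of Section 4 attains the general bound.

The lower bounds also apply to guarantees that are meant to hold over any larger class of errors containing the Gaussian one. The positive results are proved only for independent Gaussian errors, and I have not evaluated them by simulation. Serial correlation and lagged dependent variables are left for further work.

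## Appendix A

In both appendices I set $\sigma=1$ without loss of generality. Positive constants $c$ and $C$ may change from line to line and do not depend on $T$, $k$ or $k_0$. The letter $W$ denotes standard Brownian motion. Write $\xi_k^0=\xi_k-E\xi_k$.

I use five known facts. In them, $G$ is a centered Gaussian vector and $\mathcal C,\mathcal C'$ are closed symmetric convex sets.

- **(G1)** $P(G+h\in\mathcal C)\le P(G\in\mathcal C)$ for every $h$ (Anderson 1955).
- **(G2)** If $G\sim N(0,I)$, then $P(G\in h+\mathcal C)\ge e^{-\|h\|^2/2}P(G\in\mathcal C)$. Indeed, the left side equals $e^{-\|h\|^2/2}E[\cosh(h'G);\,G\in\mathcal C]$.
- **(G3)** $P(G\in\mathcal C\cap\mathcal C')\ge P(G\in\mathcal C)P(G\in\mathcal C')$ (Royen 2014). By monotone limits, this extends to countably many weighted sup-norm constraints on continuous Gaussian processes.
- **(G4)** If every coordinate of $G$ has variance at most $v$, then $P(\|G\|_\infty\ge E\|G\|_\infty+t)\le e^{-t^2/(2v)}$ for $t>0$ (Gaussian concentration; Borell 1975).
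- **(G5)** As $x\to0$, $\log P(\sup_{[0,1]}|W|\le x)\sim-\pi^2/(8x^2)$ (Chung 1948). Together with Kolmogorov's inequality, this gives $P(\sup_{[0,1]}|W|\le x)\ge e^{-C/x^2}$ for all $x>0$. If $y\to\infty$ and $y^2/N\to0$, then $\log P(\max_{j=1,\dots,N}|W(j)|\le y)\sim-\pi^2N/(8y^2)$ (Mogulskii 1974).

For $j\ge1$, define
$$
\mathcal B_j=\{k\in\mathcal T:2^{-j-1}T<n_k\le2^{-j}T\},\qquad \zeta_j=\max_{k\in\mathcal B_j}\|\xi_k^0\| .
$$
A maximum over an empty set is zero.

**Lemma A.1.** *Under Assumption 1, for all $j\ge1$ and $u>0$:*

*(a) $P(\zeta_j\ge u)\le C(1+u)^pe^{-u^2/2}$;*

*(b) $P(\zeta_j\le u)\ge\exp(-Cu^{-r})$ for $r=2$ and $r=4$.*

*Proof.* By time reversal, the union bound and (G3), it suffices to treat the part of $\mathcal B_j$ with $k\le T/2$. Put
$$
H_k=\sum_{t\le k}x_tx_t',\qquad \bar H_k=H_T-H_k,\qquad S_k=\sum_{t\le k}x_t(M\varepsilon)_t .
$$
For $i\le k$, we have $E S_iS_k'=H_iH_T^{-1}\bar H_k$. Hence $N_k=H_T\bar H_k^{-1}S_k$ satisfies
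$$
EN_iN_k'=V_i:=H_i+H_i\bar H_i^{-1}H_i .
$$
So $N_k$ has independent Gaussian increments, and $ckI\le V_k\le CkI$ for $m_0\le k\le T/2$. Since $Z_k'M\varepsilon=-R'S_k$ is a linear function of $N_k$, we have $\|\xi_k^0\|^2\le N_k'V_k^{-1}N_k$.

(a) We may assume $u\ge1$. I use the mixture method of Robbins and Siegmund (1970). Let $i$ be the first date of the block and $V=V_i/u^2$. Averaging $\exp(\lambda'N_k-\lambda'V_k\lambda/2)$ over $\lambda\sim N(0,V^{-1})$ gives the positive mean-one martingale
$$
\det(I+V^{-1}V_k)^{-1/2}\exp\{N_k'(V+V_k)^{-1}N_k/2\}.
$$
On the block, $V+V_k\le(1+u^{-2})V_k$ and the determinant is at most $Cu^{2p}$. If $\|\xi_k^0\|\ge u$, the martingale is therefore at least $cu^{-p}e^{(u^2-1)/2}$. The maximal inequality gives (a).

(b) On the block, $\|\xi_k^0\|\le Ci^{-1/2}\|N_k\|_\infty$. Each coordinate of $N_k$ has the law of a Brownian motion sampled at times no larger than $Ci$. Now (G3) and (G5) give the case $r=2$. This implies the case $r=4$ for bounded $u$, and (a) implies it for large $u$. ∎

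Let $\Pi_k$ be the projection onto the columns of $[X,Z_k]$.

**Lemma A.2.** *Under Assumption 1, $cn_0\|\delta\|^2\le\theta^2\le Cn_0\|\delta\|^2$. For $k\in\mathcal T$ with $|k-k_0|\ge m_0$,*
$$
\theta^2-\|E\xi_k\|^2=\|(I-\Pi_k)Z_0\delta\|^2\ge c\|\delta\|^2\min(|k-k_0|,n_0).
$$

*Proof.* The equality is Pythagoras' theorem. Suppose $k>k_0$. On $t\le k$, every vector in the range of $\Pi_k$ has the form $x_t'b$. Its squared distance from $Z_0\delta$ is thus at least
$$
\kappa^{-1}\{k_0\|b\|^2+(k-k_0)\|b-R\delta\|^2\}\ge(2\kappa)^{-1}\min(k_0,k-k_0)\|R\delta\|^2 .
$$
For $k<k_0$, use the observations $t>k$ instead. The same calculation on the whole sample bounds $\theta^2=\min_b\|Z_0\delta-Xb\|^2$ from below. Taking $b=0$ or $b=R\delta$ bounds it from above. ∎

**Lemma A.3.** *For the recommended weight in model (1), all large $T$, and $2\le k\le T-2$,*
$$
P_0(\hat k=k)\ge\frac cT\exp\left\{-\frac\pi2\Big(\frac T{k-1}+\frac T{T-k-1}\Big)^{1/2}\right\}.
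$$

*Proof.* Under $P_0$, the estimator maximizes the absolute value of a Gaussian random walk conditioned to return to zero at time $T$. Let $g_n(x)$ be the subdensity of $W(n)$ at $x$ on the event that $|W(j)|<x$ for $j=1,\dots,n-1$. Splitting the path at $k$ and reversing the second part gives
$$
P_0(\hat k=k)=2\sqrt{2\pi T}\int_0^\infty g_k(x)g_{T-k}(x)\,dx. \tag{A.1}
$$

Let $\phi_t$ be the $N(0,t)$ density. Let $\varphi_t$ be the density of $W(t)$ killed on leaving $(-x,x)$. Take $x\ge4$, $t\ge1$ and $d\in[1,2]$. The image and eigenfunction expansions are
$$
\begin{aligned}
\varphi_t(x-d)&=\sum_{i\ge0}(-1)^i\{\phi_t((2i+1)x-d)-\phi_t((2i+1)x+d)\}\\
&=\frac1x\sum_{i\ge1\text{ odd}}\sin\frac{i\pi}2\,\sin\frac{i\pi d}{2x}\;e^{-i^2\pi^2t/(8x^2)} .
\end{aligned}
$$

Suppose $x^2\ge2t$. Then $\phi_t'(z+2x)/\phi_t'(z)\le5e^{-4}$ for $z\ge x/2$. The first series is therefore at least half its leading term. That term equals $2\phi_t(x)e^{-d^2/(2t)}\sinh(xd/t)$, which is at least $cx^{-2}e^{-x^2/(2t)}$.

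Suppose $x^2\le2t$. We have $|\sin(iz)|\le i|\sin z|$ and $\sum_{i\ge3}ie^{-(i^2-1)\pi^2/16}<1/2$. The second series is therefore at least half its leading term, hence at least $cx^{-2}e^{-\pi^2t/(8x^2)}$.

Since $g_n(x)\ge\int_1^2\varphi_{n-1}(x-z)\phi_1(z)\,dz$, the two cases give
$$
g_k(x)g_{T-k}(x)\ge cx^{-4}\exp\Big\{-\frac{x^2}{2v}-\frac{\pi^2T}{8x^2}\Big\},\qquad \frac1v=\frac1{k-1}+\frac1{T-k-1}.
$$
Put $\lambda=\frac\pi2\sqrt{T/v}\ge1$ and $x_*^2=\pi^2T/(4\lambda)$. Then $x_*\ge4$ for large $T$. On $[x_*,(1+1/\lambda)x_*]$, the exponential is at least $e^{-\lambda-2}$. So (A.1) is at least $c\sqrt T\,x_*^{-3}\lambda^{-1}e^{-\lambda}\ge cT^{-1}e^{-\lambda}$. ∎

## Appendix B

### Proof of Theorem 1

Under $P_0$, we can write $Q_k=a(k/T)|B(k/T)|$, where $B$ is a Brownian bridge and $a(\rho)=\omega(\rho)/\sqrt{\rho(1-\rho)}$. Thus $J=\int_0^1a^2$.

Introduce the time $s(\rho)=\frac12\log\{\rho/(1-\rho)\}$. The process $U(s)=B(\rho)/\sqrt{\rho(1-\rho)}$ is stationary, with the law of $e^{-s}W(e^{2s})$. Condition (2) says that $\log\omega$ is 1-Lipschitz in $s$, and $J=2\int\omega^2ds$.

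Put $w=\omega(m/T)$ and $\gamma=\pi^2J/8$. The Lipschitz property and $J<\infty$ give $w\to0$ and $w\ge cT^{-1/2}$.

*Step 1: the noise near the boundary.* Cut the $s$-axis into unit intervals. On each of them, $\omega$ varies by a factor of at most $e$. As $y\to0$, monotonicity gives
$$
E\sup_{\rho\le y}(a|B|)^4\le C\int_{-\infty}^{s(y)}\omega^4ds\le C\omega(y)^2\int_{-\infty}^{s(y)}\omega^2ds=o(\omega(y)^2).
$$
For fixed $D\ge1$ we have $\omega(Dm/T)=O(w)$. Therefore
$$
E\sup_{\rho\le Dm/T}a|B|=o(\sqrt w). \tag{B.1}
$$

*Step 2: a lower bound for small values of the objective.* I claim that, as $x\to0$,
$$
P\Big(\sup_{(0,1)}a|B|\le x\Big)\ge\exp\{-(\gamma+o(1))/x^2\}. \tag{B.2}
$$
Estimates of this type are known for Brownian motion (Berthet and Shi 2000). Here is a direct proof.

Partition $[\eta,1-\eta]$ by $t_0<\dots<t_r$. On $[t_{i-1},t_i]$, the representation $B(t)=W(t)-tW(1)$ gives
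$$
|B(t)|\le|W(t)-W(t_{i-1})|+|W(t_{i-1})|+|W(1)| .
$$
Require the three terms to be at most $u-2u^2$, $u^2$ and $u^2$. By (G3) and (G5), as $u\to0$,
$$
\log P\Big(\sup_{[t_{i-1},t_i]}|B|\le u\Big)\ge-(1+o(1))\frac{\pi^2(t_i-t_{i-1})}{8u^2}.
$$

Outside $[\eta,1-\eta]$, use unit $s$-intervals. On each, $P(\sup|U|\le u)\ge e^{-C/u^2}$ by (G5). Combining all intervals by (G3), we find that $-x^2$ times the log probability in (B.2) has limit superior at most
$$
\frac{\pi^2}8\sum_i(t_i-t_{i-1})\max_{[t_{i-1},t_i]}a^2+C\int_{(0,1)\setminus[\eta,1-\eta]}a^2 .
$$
Refine the partition and then let $\eta\to0$. This proves (B.2).

*Step 3: a conditional upper bound.* I claim that, for fixed $x>0$ and with a nonrandom $o(1)$,
$$
P_0\Big(\max_{k>m}Q_k\le x\sqrt w\ \Big|\ B(\rho),\ \rho\le m/T\Big)\le\exp\Big\{-\frac{\gamma-o(1)}{x^2w}\Big\}. \tag{B.3}
$$

Let $b_j=W(j)-(j/N)W(N)$ for $j=0,\dots,N$. This bridge is independent of $W(N)$, so for $\tau>0$,
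$$
P(\max_j|b_j|\le y)\,P(|W(N)|\le\tau y)\le P\big(\max_{j\le N}|W(j)|\le(1+\tau)y\big).
$$
Let $y\to\infty$ and $y^2/N\to0$. The second factor on the left has logarithm $o(N/y^2)$. By (G5), and then letting $\tau\to0$,
$$
\log P(\max_j|b_j|\le y)\le-(1-o(1))\,\pi^2N/(8y^2).
$$

Take a partition as in Step 2, and condition also on the values of $B$ at the points $\lfloor Tt_i\rfloor/T$. For large $T$, these lie to the right of $m/T$. The pieces between them are independent bridges plus known linear functions. By (G1), removing the linear functions can only increase the probability.

Apply the last display to each piece, with $y=x\sqrt{wT}/\min a$ and the minimum taken over that piece. This is allowed because $wT\to\infty$ and $w\to0$. We obtain (B.3) with $\pi^2/8$ times a lower Riemann sum of $a^2$ in place of $\gamma$. Refining the partition and letting $\eta\to0$ proves the claim.

*Step 4: the lower bound on $L(m)$.* Put $Q^-=\max_{k\le m}Q_k$. The variances involved are at most $w^2$. By (B.1) and (G4), for fixed $x\geq0$,
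$$
P_0(Q^-\ge x\sqrt w)\le\exp\{-(x^2-o(1))/(2w)\}.
$$
The event $\hat k\le m$ requires $\max_{k>m}Q_k\le Q^-$. Split the range of $Q^-/\sqrt w$ at the points $0=x_0<x_1<\dots<x_N$ and apply (B.3). This gives
$$
\liminf wL(m)\ge\min\Big\{\frac{x_N^2}2,\ \min_{1\le i\le N}\Big(\frac{x_{i-1}^2}2+\frac\gamma{x_i^2}\Big)\Big\}.
$$
Take $x_N$ large and let the mesh tend to zero. The right side tends to
$$
\min_{x>0}\,(x^2/2+\gamma/x^2)=\sqrt{2\gamma}=\pi\sqrt J/2 .
$$

*Step 5: the upper bound on $L(m)$.* Fix $x>0$, $\eta\in(0,1/2)$ and an integer $D\ge2$. Put
$$
m'=\lceil(1-\eta)m\rceil,\qquad r=m'/T,\qquad \lambda=(1+\eta)x\sqrt w .
$$
Let $h$ be the tent function that rises linearly from $h(0)=0$ to $h(r)=\lambda/a(r)$, falls linearly to zero at $Dr$, and then stays at zero.

Adding $h$ to $B$ on the grid corresponds to shifting $\varepsilon$ by a vector of squared norm
$$
\int_0^1 h'(\rho)^2d\rho=\frac D{D-1}\,\frac{\lambda^2(1-r)}{\omega(r)^2}\le(1+o(1))\frac{D(1+\eta)^2}{(D-1)(1-\eta)}\,\frac{x^2}w .
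$$
The inequality uses (2). Condition (2) also gives $a(\rho)\le a(r)(1-r)/(1-\rho)$ for $\rho\ge r$. Every integer $k>m$ satisfies $k-m'\ge\eta m'$. Hence, for large $T$,
$$
a(k/T)\,h(k/T)\le(1-\eta/D)\lambda\qquad\text{for all }k>m .
$$

Let $\mathcal C$ be the set of error vectors for which $Q_k\le x\sqrt w$ for all $k$, and $Q_k\le\eta x\sqrt w/(3D)$ for $k\le Dm'$. After shifting such a vector, we have $Q_{m'}\ge\lambda-\eta x\sqrt w/(3D)$. For $m<k\le Dm'$, we have $Q_k\le(1-\eta/D)\lambda+\eta x\sqrt w/(3D)$. For $k>Dm'$, we have $Q_k\le x\sqrt w$. Both bounds are below $Q_{m'}$, so $\hat k\le m$.

By (B.1), (B.2) and (G3), $\log P_0(\mathcal C)\ge-(\gamma+o(1))/(x^2w)$. Now (G2) yields
$$
\limsup wL(m)\le\frac{D(1+\eta)^2}{(D-1)(1-\eta)}\,\frac{x^2}2+\frac\gamma{x^2}.
$$
Let $\eta\to0$ and $D\to\infty$, and minimize over $x$. ∎

### Proof of Proposition 1

Put $z=|1-2\rho|$. For the weight (4),
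$$
\Big|\frac{d\log\omega}{ds}\Big|=\frac{2z}{\log\{4/(1-z^2)\}}\le\frac{2z}{\log4+z^2}\le\frac1{\sqrt{\log4}}=:1-b<1 .
$$
So (2) holds. The integral $J$ is finite, and
$$
J\ge2\int_0^{1/2}\frac{(1-2\rho)\,\omega(\rho)^2}{\rho(1-\rho)}\,d\rho=\frac2{\log4}.
$$
Hence $\pi\sqrt J/2>1$. By Theorem 1, there is $\eta>0$ such that $L(m)\ge\log(T/m)$ for all integers $1\le m\le\eta T$. By symmetry, the tails are flat with $A=\max(2,1/\eta)$.

For the rate, let $s_0=s(k_0/T)$ and $v=s(k/T)-s_0$. Up to a common sign, $\xi_k=\theta e^{-|v|}+U(s_0+v)$. The fourth-moment bound in Step 1 above shows that $\sup\omega|U|$ is finite almost surely. Therefore, uniformly in $k$,
$$
Q_k\le\omega(k_0/T)\,\theta e^{-b|v|}+O_p(1),\qquad Q_{k_0}\ge\omega(k_0/T)\,\theta-O_p(1).
$$
Since $\omega(k_0/T)\theta\ge\theta/\{2\log(T/n_0)\}\to\infty$, the maximizing $v$ tends to zero in probability.

On either side of $s_0$, the Markov property gives $\xi_k=e^{-|v|}\{\xi_{k_0}+W_\pm(t)\}$. Here $t=e^{2|v|}-1$ and $W_\pm$ are Brownian motions. If $Q_k\ge Q_{k_0}$, then $|W_\pm(t)|\ge(e^{b|v|}-1)|\xi_{k_0}|$. For $|v|\le1$ and $|\xi_{k_0}|\ge\theta/2$, this implies $|W_\pm(t)|\ge c\theta t$. By scaling, the last such $t$ is $O_p(\theta^{-2})$. Hence $\hat k-k_0=O_p(n_0\theta^{-2})=O_p(\delta^{-2})$. ∎

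### Proof of Proposition 2

Take the no-break model whose mean is the projection of $EY$ onto the columns of $X$. The two Gaussian means are at distance $\theta$, so (6) is the Neyman–Pearson bound. If $L\to\infty$, then $\Phi^{-1}(e^{-L})=-\sqrt{2L}+o(1)$. If $L$ is bounded and $\theta\to\infty$, both expressions tend to one. ∎

### Proof of Theorem 2

Rescale the weights so that $P_0(\max_kQ_k\le1)=1/2$. Define
$$
\psi(x)=-\log P_0(\max_kQ_k\le x),\qquad w_j=\max_{k\in\mathcal B_j}\omega_k .
$$
Let $v_k$ be a leading unit eigenvector of $\Omega_k$. Then $Q_k\ge\omega_k|v_k'\xi_k|$, and $v_k'\xi_k$ is normal with unit variance. The normalization therefore forces $\omega_k\le2$.

*Step 1: a local shift.* I claim that, for $k\le T/2$ and $x>0$,
$$
L(Kk)\le Cx^2/\omega_k^2+\psi(x). \tag{B.4}
$$
This is trivial if $Kk>T$. Otherwise $H_{Kk}-H_k\ge(K/\kappa-\kappa)kI\ge(k/\kappa)I$.

Put $b=R(R'R)^{-1}(Z_k'MZ_k)^{1/2}v_k$. Since $Z_k'MZ_k\le R'H_kR$, we have $\|b\|^2\le Ck$. Define
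$$
h_t=\begin{cases}-x_t'H_k^{-1}b,&t\le k,\\ x_t'(H_{Kk}-H_k)^{-1}b,&k<t\le Kk,\\0,&t>Kk.\end{cases}
$$
Then $\|h\|^2\le C$ and $X'h=0$. Adding $h$ to $Y$ adds $v_k$ to $\xi_k$ and leaves $\xi_i$ unchanged for $i\ge Kk$.

Start from any error vector with $\max_iQ_i\le x$ and add $3xh/\omega_k$. The result has $Q_k\ge2x$, while $Q_i\le x$ for $i\ge Kk$. Hence $\hat k<Kk$, and (G2) gives (B.4).

The same argument applies at the right end. Combining it with flat tails gives, for every nonempty block,
$$
j\log2-\log(AK)\le Cx^2/w_j^2+\psi(x). \tag{B.5}
$$

*Step 2: improving the decay of the weights.* By (G3) and Lemma A.1(b),
$$
\psi(x)\le Cx^{-r}\sum_jw_j^r,\qquad r\in\{2,4\}. \tag{B.6}
$$
I apply (B.5) three times. Each time, the bound $w_j\le2$ covers the finitely many small values of $j$.

First take $x=1$, so that $\psi(x)=\log2$. This gives $w_j\le Cj^{-1/2}$, and hence $\sum_jw_j^4\le C$.

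Next use (B.6) with $r=4$ and $x=w_j^{1/3}$. The right side of (B.5) is at most $Cw_j^{-4/3}$. This gives $w_j\le Cj^{-3/4}$, and hence $\sum_jw_j^2\le C$.

Finally, (B.6) with $r=2$ gives $\psi(x)\le C/x^2$. Taking $x^2=w_j$ in (B.5) and $x^2=\omega_k$ in (B.4) yields
$$
w_j\le C/j,\qquad L(Kk)\le C/\omega_k. \tag{B.7}
$$
Moreover, Markov's inequality and Lemma A.1(a) give
$$
\tfrac12\le E_0\max_kQ_k^4\le C\sum_jw_j^4\le C\bar\omega^2\sum_jw_j^2\le C\bar\omega^2 .
$$
So $\bar\omega\ge c$. Together with (B.7), this proves (i).

*Step 3: the probability under a break.* Assumption 2 gives $Q_k\le\omega_{k_0}\theta+\omega_k\|\xi_k^0\|$. Let $D=\max_{k\le m}\omega_k\|\xi_k^0\|$ and $\tau=\{\log(T/m)\}^{-1/2}$. By (B.7),
$$
ED^4\le C\sum_{j\ge\lfloor\log_2(T/m)\rfloor}j^{-4}\le C\tau^6 ,
$$
so $P(D>\tau)\le C\tau^2\le C\tau$.

Choose $i$ with $\omega_i=\bar\omega$. On the event $\{\hat k\le m,\ D\le\tau\}$,
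$$
|v_i'\xi_i|\le\frac{\omega_{k_0}\theta+\tau}{\bar\omega}\le\frac{C\theta}{L(Kk_0)}+C\tau .
$$
By (G1), $P(|v_i'\xi_i|\le z)\le2\Phi(z)-1$ whatever the mean. This proves (7), which is read as trivial when $L(Kk_0)=0$.

If $k_0/T\to0$ and $(\hat k-k_0)/T\to0$ in probability, there is $m=o(T)$ with $P(\hat k\le m)\to1$. Then (7) forces $\theta/L(Kk_0)\to\infty$. Flat tails give $L(Kk_0)\ge\log\{T/(AKk_0)\}$, which proves the last assertion. ∎

### Proof of Theorem 3

Under $P_0$, the statistics $u_k$ depend only on the direction of $M\varepsilon$, which is independent of $\hat\sigma$. Therefore
$$
P_0\Big(\max_{k\in\mathcal B_j}u_k\ge u\Big)\,P_0(\hat\sigma\ge1)\le P_0(\zeta_j\ge u).
$$
The second factor on the left is bounded below, since $\inf_nP(\chi_n^2\ge n)>0$. Each set $\{k:|k-j|\le n_j/2\}$ meets at most three blocks. Also $\Lambda'(u)\le u^{-p-2}e^{u^2/2}$ for $u>\sqrt{p+3}$. Lemma A.1(a) and integration by parts now give $1\le\Gamma\le C$.

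**Part (i).** A flagged date has $u_k\ge2$. Thus $j\in I_k$ implies $|j-k|\le n_k/8$, and hence $|j-k|\le n_j/2$. By (8),
$$
P_0(F,\ \tilde k=j)=E_0\Big[\frac{f_j}{f(I_{\check k})};\ F,\ j\in I_{\check k}\Big]\le\frac{\alpha f_j}\Gamma\,E_0\max_{|k-j|\le n_j/2}\Lambda(u_k)\le\alpha f_j. \tag{B.8}
$$
It follows that $P_0(F)\le\alpha$ and $r_j\ge0$.

Summing (9) gives $\sum_jr_j=\alpha P_0(F^c)$, which is exactly the probability of using the residual draw. That draw therefore contributes mass $r_j$ to date $j$. The three contributions add to $f_j$.

Finally, $P_0(\tilde k\ne\hat k)\le2\alpha$, and Proposition 2 completes (i). On $F$, the event $\check k\le m$ implies $\tilde k\le2m$. So (B.8) also gives the tail bound stated for the version without random draws.

**Part (ii).** Lemma A.2 and the boundedness of $\delta$ give $n_0\to\infty$ and $\theta^2=O(T)$.

*Step 1: the rate of $k^*$.* Put $\Delta_k=(Z_0-Z_k)\delta$. Comparing sums of squared residuals,
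$$
\|\xi_k\|^2-\|\xi_{k_0}\|^2=-\|(I-\Pi_k)\Delta_k\|^2-2\varepsilon'(I-\Pi_k)\Delta_k+\|\Pi_k\varepsilon\|^2-\|\Pi_{k_0}\varepsilon\|^2 .
$$
We have $\|\Pi_k\varepsilon\|^2=\|(I-M)\varepsilon\|^2+\|\xi_k^0\|^2$, and $\mathcal N$ meets at most three blocks. Hence $D:=\max_{k\in\mathcal N}\|\Pi_k\varepsilon\|=O_p(1)$.

Let $k\in\mathcal N$ with $|k-k_0|\ge m_0$, and put $t=|k-k_0|\,\|\delta\|^2$. Then $\|\Delta_k\|^2\le Ct$. By Lemma A.2, the difference above is at most
$$
-ct+2|\varepsilon'\Delta_k|+CD\sqrt t+D^2 .
$$
On each side of $k_0$, the process $\varepsilon'\Delta_k$ has the law of $W(\|\Delta_k\|^2)$. Also $t^{-1}\sup_{s\le Ct}|W(s)|\to0$ almost surely. So with arbitrarily high probability, the bound is negative for all $t$ above a large constant. This proves $k^*-k_0=O_p(\|\delta\|^{-2})=O_p(n_0\theta^{-2})$.

*Step 2: the size of $u_{k^*}$.* Let $g=\varepsilon'MZ_0\delta/\theta\sim N(0,1)$. Then
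$$
\theta+g\le\|\xi_{k_0}\|\le\|\xi_{k^*}\|\le\theta+D,\qquad \hat\sigma^2=1+\theta^2/T+O_p(T^{-1/2}).
$$
Thus $c\theta\le u_{k^*}\le2\theta$ with probability tending to one.

Put $\lambda=\sqrt{2\bar\ell}$ and fix $\eta>0$. I claim that
$$
P(u_{k^*}\ge\lambda+\eta)\ge\Phi(\theta-\lambda-2\eta)-o(1). \tag{B.9}
$$
By passing to subsequences, it suffices to treat two cases. If $\lambda/\theta\to0$, the left side tends to one. If $\theta=O(\lambda)$, then $\theta=o(T^{1/3})$. In that case $(\theta+g)/\hat\sigma=\theta+g+o_p(1)$, and (B.9) follows.

*Step 3: $k^*$ is flagged.* With probability tending to one, $I_{k^*}$ has radius at most $Cn_0\theta^{-3}$ and lies in $\mathcal D$. It then contains at least $n_{k^*}/u_{k^*}^3$ dates, each of mass at least $e^{-\bar\ell}/n_0$. Hence $f(I_{k^*})\ge c\theta^{-3}e^{-\bar\ell}$. Condition (8) therefore holds at $k^*$ if
$$
u_{k^*}^2/2-\bar\ell\ge\log(1/\alpha)+C\log\theta .
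$$
The right side is $o(\theta)$. When $u_{k^*}\ge\max(\lambda+\eta,c\theta)$, the left side is at least $c\eta\theta/2$. By (B.9), $k^*$ is flagged with probability at least $\Phi(\theta-\lambda-2\eta)-o(1)$.

*Step 4: no distant flagged date does better.* If $k\in\mathcal B_j$ is flagged, flat tails give $f(I_k)\le2A\,2^{-j}$. Then (8) and $u_k\ge2$ imply $j\le Cu_k^2$. On the event $\hat\sigma\ge1/2$, this gives $j\le C\|\xi_k\|^2$.

By Lemma A.1(a), $D':=\sup_j\zeta_j/j^{1/4}=O_p(1)$. So every flagged date satisfies $\|\xi_k^0\|\le CD'\|\xi_k\|^{1/2}$. If it also has $u_k\ge u_{k^*}$, then $\|\xi_k\|\ge\theta+g$. Uniformly over such dates,
$$
\|E\xi_k\|\ge\|\xi_k\|\big(1-CD'\|\xi_k\|^{-1/2}\big)\ge\theta(1-o_p(1)).
$$
But Lemma A.2 gives $\|E\xi_k\|^2\le(1-c)\theta^2$ outside $\mathcal N$. With probability tending to one, there is thus no such date outside $\mathcal N$.

Apart from an event of vanishing probability, $\check k=k^*$ whenever $k^*$ is flagged. In that case $\tilde k\in I_{k^*}\subset\mathcal D$, and
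$$
|\tilde k-k^*|\le Cn_0\theta^{-3}\le C\theta^{-1}\|\delta\|^{-2}.
$$
Letting $\eta\to0$ proves (ii).

**Part (iii).** Eventually $\mathcal D$ contains at most $n_0$ dates, so $f(\mathcal D)\le e^{-\underline\ell}$. Apply Proposition 2. ∎

### Proof of Corollary 1

Flat tails give $P_0(\hat k\in\mathcal D)\le2An_0/T$. If $T/n_0\to\infty$, Proposition 2 gives the upper bound. If $T/n_0$ is bounded, the stated bound tends to one. The general case follows by subsequences.

For attainment, apply Theorem 3 with fixed $\alpha$ to a date drawn uniformly from $\mathcal T$. This estimator is invariant, has flat tails, and has $\bar\ell\le\log(T/n_0)$. ∎

### Proof of Corollary 2

(a) The recommended estimator maximizes $|\mu_k+b_k|$. Here $b_k$ is a Gaussian random walk bridge of length $T$, and
$$
\mu_k=|\delta|\min(k,k_0)\{T-\max(k,k_0)\}/T .
$$

Suppose $k_0=o(T^{2/3})$. Choose integers $N$ with $k_0/N\to0$ and $N/\min(T,T^2/k_0^2)\to0$. For fixed $D$, the objective on $k\le Dk_0$ is at most $\mu_{k_0}+o_p(\sqrt N)$. On $k_0\le k\le N$, we have
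$$
\mu_k\ge\mu_{k_0}-|\delta|k_0N/T=\mu_{k_0}-o(\sqrt N).
$$
Moreover, $N^{-1/2}\max_{k_0\le k\le N}b_k$ converges in distribution to $\sup_{[0,1]}W$, which is almost surely positive. Thus $P(\hat k\le Dk_0)\to0$.

Suppose $k_0/T^{2/3}\to\infty$. Then $\max_k|b_k|=O_p(\sqrt T)=o_p(\mu_{k_0})$, so with probability tending to one $\hat k$ maximizes $\mu_k+b_k$. We have $\mu_{k_0}-\mu_k\ge|\delta|\,|k-k_0|\,k_0/T$. For fixed $\tau>0$, Brownian scaling gives
$$
\max_{|k-k_0|\ge\tau k_0}\frac{|b_k-b_{k_0}|}{|k-k_0|}=O_p(k_0^{-1/2})=o_p(k_0/T).
$$
Hence $\hat k/k_0\to1$ in probability.

(b) Theorem 1 gives $2L(m_1)\sim\pi\sqrt{T/m_1}=\delta^2m_1$. If $k_0\le(1-\eta)m_1$, then $\theta^2\le(1-\eta)\delta^2m_1$. By Proposition 2, every estimator in the class exceeds $m_1$ with probability tending to one.

If $k_0\ge(1+\eta)m_1$, then $\theta^2\ge(1+\eta-o(1))\delta^2m_1$. Eventually $\mathcal D\subset[m_1,2T/3]$, so Lemma A.3 gives $2\bar\ell\le(1+o(1))\delta^2m_1=o(T^{2/3})$. Hence $\theta-\sqrt{2\bar\ell}\to\infty$. Apply Theorem 3 to the recommended estimator with fixed $\alpha$.

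(c) If $k_0=O(\log^2T)$, then $\theta=O(\log T)$ and $L(2k_0)\ge(1-o(1))\log T$. By (7), $\limsup P(\hat k\le\sqrt T)<1$. The positive statement follows from Proposition 1, since $\theta^2\ge\delta^2k_0/2$.

(d) Flat tails give $2L(m_2)\ge(1-o(1))\delta^2m_2$. The negative statement follows from Proposition 2 as in (b). If $k_0\ge(1+\eta)m_2$, then $\theta-\sqrt{2\log T}\to\infty$. By Theorem 3(ii), the estimator of Corollary 1 then has error $O_p(1)$. ∎
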